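\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Lodd}{\Lambda_{\mathrm{odd}}}

\begin{document}
\title{Distributed Internal Model Control over Arbitrarily Switching Graphs Can Require Exponential Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how far the discrete-time distributed control law studied by G\"ul and Sars\i lmaz extends from a fixed directed graph to arbitrarily switching ones. The law is linear and time-invariant, and each follower uses only its own state and one weighted sum of relative outputs. We allow it any order. For single-output followers that track a constant plus a sinusoid of almost any frequency, we prove that at least half of the $N$ followers need local dynamics of order $2^{\Omega(N)}$. This holds even if the graphs are unweighted, share a spanning tree, and have in-degrees at most two. Conversely, exponential order suffices for stabilizable heterogeneous followers if each graph has a spanning tree with normalized weights bounded below, the exosystem eigenvalues lie on the unit circle, and the usual rank condition holds at every product of an odd number of these eigenvalues. For identical single-output followers, these conditions on the followers and the exosystem are also necessary for solvability at all network sizes and weight bounds.
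\end{abstract}

\section{Introduction}
\subsection{Literature Review}

In the robust cooperative output regulation problem (RCORP), the uncertain followers of a multi-agent system (MAS) track a signal that only some of them can sense. G\"ul and Sars\i lmaz \cite{GS} treat discrete-time heterogeneous MASs over a fixed directed graph. Their control law drives a local internal model with relative outputs, so no controller states are exchanged. They point to switching graphs as a use for the Lyapunov inequality produced by their agent-wise design. Indeed, the proof of Theorem~3 in \cite{GS} gives one Lyapunov matrix for all graphs whose normalized adjacency matrices obey a given spectral norm bound. It is natural to ask whether a better design could replace this bound by the existence of a spanning tree.

When controller states are exchanged and no mode grows exponentially, switching directed graphs can be handled with an order independent of the number of agents \cite{SS,LH}. In continuous time, \cite{Koru} gives sufficient conditions for internal model-based control over switching graphs, and \cite{Meng} gives a high-gain design under a dwell time condition. On the negative side, the examples in Section~6 of \cite{SS} show particular static output couplings failing on a switching directed graph. They leave open whether a dynamic coupling would succeed. We know of no earlier order lower bound for this problem that grows with the network.

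Several classical ideas enter our proofs. The $\ell_1$ norm governs robust stability against time-varying perturbations \cite{DO,KP}. Those perturbations may have memory, whereas a graph can only average the current outputs of finitely many agents; this is the main difficulty in our lower bound. Korovkin's principle says that a positive operator that nearly preserves constants and one sinusoid nearly preserves its low harmonics \cite{Kor}. Averaging on directed graphs can be exponentially slow \cite{OT}. Odd harmonics are used to lower the peak of a waveform in power electronics \cite{HG}. Finally, internal models of harmonics, with the associated rank conditions, are familiar in \emph{nonlinear} output regulation \cite{Huang}. Here they are forced on linear agents by the graph.

\subsection{Contribution}

We keep the form of the control law in \cite{GS}, but let each follower choose all its controller matrices, of any size. Under arbitrary switching, we obtain three results.

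First, the standard conditions no longer suffice. For identical single-output followers, a transmission zero at any product of an odd number of exosystem eigenvalues rules out every such controller on some finite family of graphs with a common spanning tree (see Theorem~\ref{thm:nec}). Nine sampled double integrators give an instance (see Example~\ref{ex:nine}).

Second, and mainly, even followers without zeros need very large controllers. For single-output followers and a constant plus a sinusoid of almost any frequency, the local order must be exponential in the number $N$ of followers (see Theorem~\ref{thm:lower}). Three controller states suffice when the same graphs switch slowly (see Remark~\ref{rmk:slow}). The bound concerns the existence of gains, so no improvement of the Lyapunov conditions in \cite{GS} can avoid it.

Third, both results are tight: the conditions of Theorem~\ref{thm:nec} suffice, with exponential order, for heterogeneous followers with any number of outputs (see Theorem~\ref{thm:upper} and Corollary~\ref{crl:tight}). The two order bounds differ in the base of the exponential.

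\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, the spectral norm of a matrix, the cardinality of a finite set, and the Lebesgue measure of a subset of $\mathbb{R}/\mathbb{Z}$. The convex hull is $\mathrm{conv}$, and $*$ is convolution. A proper rational matrix is \emph{stable} if its poles lie in $|z|<1$. If $T$ has impulse response $h$, then $\|T\|_1=\|h\|_1=\sum_t|h(t)|$. For $y\in\mathbb{T}^3=\mathbb{R}^3/\mathbb{Z}^3$, the length of a shortest lift of $y$ to $\mathbb{R}^3$ is $\|y\|$, so $\|y\|^2\le 3/4$. A measure $\nu$ acts on a function $f$ by $(\nu f)(y)=\int f(y+u)\,\nu(du)$.

\section{Problem Formulation}

The followers $i=1,\ldots,N$ and the exosystem are those of \cite{GS}:
\begin{align}
x_i^+&=\bar A_ix_i+\bar B_iu_i+E_iv, & v^+&=A_0v \nonumber\\
y_i&=\bar C_ix_i+\bar D_iu_i, & e_i&=y_i-Fv \nonumber
\end{align}
where $x_i\in\mathbb{R}^{n_i}$ and $e_i\in\mathbb{R}^p$. The vector $\delta$ collects the deviations of the barred matrices from their nominal values $A_i,B_i,C_i,D_i$. Let $\Lambda=\mathrm{spec}(A_0)$. As in \cite{GS}, we assume $|\lambda|\ge1$ for all $\lambda\in\Lambda$.

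A graph has nodes $0,\ldots,N$ and no self-loops, and node $0$ is the leader. Dividing the weights of the edges entering follower $i$ by their sum gives the \emph{normalized weights} $w_{ij}\ge0$, with $\sum_{j=0}^Nw_{ij}=1$. The graph may change at every time step. The virtual tracking error of \cite{GS} is then
\[
e_{\mathrm{v}i}=e_i-\mu_i,\qquad \mu_i(t)=\sum_{j=1}^Nw_{ij}(t)e_j(t)
\]
and the control law is
\begin{align}\label{eq:law}
z_i^+=G_{1i}z_i+G_{2i}e_{\mathrm{v}i},\qquad u_i=K_{1i}x_i+K_{2i}z_i.
\end{align}
Here $z_i\in\mathbb{R}^{n_{zi}}$. The order $n_{zi}$ and the four constant real matrices are free and may differ between followers.

\begin{problem}[Switched RCORP]\label{prb}
Given a family of graphs, find a control law \eqref{eq:law} and a neighborhood $\Delta$ of $\delta=0$ such that, for every sequence of graphs from the family,
\begin{enumerate}
\item[(i)] all closed-loop trajectories tend to zero if $\delta=0$ and $v=0$;
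\item[(ii)] $e_i(t)\to0$ for all $i$, all $\delta\in\Delta$, all $E_i$ and $F$, and all initial states.
\end{enumerate}
\end{problem}

We use two families, with a parameter $w\in(0,1)$. The positive result concerns $\mathfrak{G}(N,w)$, the family of all graphs having a spanning tree rooted at the leader whose normalized weights are at least $w$.

The negative results concern a finite subfamily $\mathfrak{B}(N,H,w)$, where $1\le H<N$. Give follower $i$ the parent $\pa(i)=\min\{i-1,H\}$. Thus followers $1,\ldots,H$ form a path from the leader, and the other followers, called \emph{leaves}, are attached to follower $H$. In a graph of $\mathfrak{B}(N,H,w)$, follower $1$ listens only to the leader. Each follower $i\ge2$ listens either to its parent alone, or to its parent with weight $w$ and to one other follower with weight $1-w$. For $w=1/2$, these are unweighted graphs with in-degrees at most two.

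For $\delta=0$ and $v=0$, the local state $\xi_i=[x_i^{\mathrm T}\ z_i^{\mathrm T}]^{\mathrm T}$ obeys
\begin{align}\label{eq:local}
\xi_i^+=A_{\mathrm{f}i}\xi_i+B_{\mathrm{f}i}\mu_i,\qquad e_i=C_{\mathrm{f}i}\xi_i
\end{align}
with matrices that do not depend on the graph. Let $T_i(z)=C_{\mathrm{f}i}(zI-A_{\mathrm{f}i})^{-1}B_{\mathrm{f}i}$, and let $h_i(t)$, $t\ge1$, be its impulse response.

\section{Necessary Conditions for Solvability}

Let $\Lodd$ be the set of all products of an odd number of elements of $\Lambda$, with repetition allowed. We refer to the following conditions.

\begin{condition}\label{c:stab}
Every pair $(A_i,B_i)$ is stabilizable.
\end{condition}

\begin{condition}\label{c:unit}
Every $\lambda\in\Lambda$ has modulus one.
\end{condition}

\begin{condition}\label{c:odd}
For all $i$ and all $\sigma\in\Lodd$,
\begin{align}\label{eq:rank}
\mathrm{rank}\begin{bmatrix}A_i-\sigma I&B_i\\C_i&D_i\end{bmatrix}=n_i+p.
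\end{align}
\end{condition}

Condition~4 of \cite{GS} asks for \eqref{eq:rank} only on $\Lambda$. The next lemma collects everything that the negative results use about a solution.

\begin{lemma}\label{lmm:basic}
Let $p=1$, and let \eqref{eq:law} solve Problem~\ref{prb} for $\mathfrak{B}(N,H,w)$.
\begin{enumerate}
\item[(i)] Each $A_{\mathrm{f}i}$ is Schur, Condition~\ref{c:stab} holds, and $T_i=1$ on $\Lambda$. If \eqref{eq:rank} fails at a point $\sigma$ with $|\sigma|\ge1$, then $T_i(\sigma)=0$.
\item[(ii)] Let $\mu_i:\mathbb{Z}\to\mathbb{R}$ be bounded sequences with $\mu_1=0$, and put $e_i=h_i*\mu_i$. Suppose that, for all $t$ and all $i\ge2$,
\begin{align}\label{eq:hull}
\mu_i(t)\in w\,e_{\pa(i)}(t)+(1-w)\,\mathrm{conv}\{e_j(t): j\ne i\}.
\end{align}
Then $e_i(t)\to0$ as $t\to\infty$ for all $i$.
\item[(iii)] For distinct leaves $i,j$, the function $1-(1-w)^2T_iT_j$ takes no value in $(-\infty,0]$ on $|z|\ge1$.
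\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The tree itself belongs to the family. Its closed-loop matrix is block triangular with diagonal blocks $A_{\mathrm{f}i}$, so these are Schur, which implies Condition~\ref{c:stab}. On the tree, take $E_i=0$ and $Fv=\lambda^t$ with $\lambda\in\Lambda$; complex signals are allowed by linearity. In steady state, $y_1=T_1(\lambda)\lambda^t$ and $y_i=T_i(\lambda)y_{\pa(i)}$. Regulation forces $T_i(\lambda)=1$.

If \eqref{eq:rank} fails at $\sigma$, its matrix has a nonzero left null vector, whose last entry is nonzero by stabilizability. The steady state $(x\sigma^t,u\sigma^t)$ of follower $i$ under $\mu_i=\sigma^t$ satisfies $(A_i-\sigma I)x+B_iu=0$ and $C_ix+D_iu=T_i(\sigma)$. Applying the null vector gives $T_i(\sigma)=0$. This proves (i).

We next use two standard facts \cite[Ch.~1]{Jungers}. If all trajectories generated by a finite set of matrices tend to zero, then its joint spectral radius is less than one. Moreover, a set and its convex hull have the same joint spectral radius. The closed-loop matrix is affine in the weights, and the followers choose their neighbors independently. Hence all trajectories still tend to zero if, at each time, every follower $i\ge2$ puts weight $w$ on its parent and spreads $1-w$ arbitrarily over the followers $j\ne i$. Under \eqref{eq:hull}, the sequences $\xi_i(t)=\sum_{s\ge1}A_{\mathrm{f}i}^{s-1}B_{\mathrm{f}i}\mu_i(t-s)$ form such a trajectory. This proves (ii).

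For (iii), let $i$ and $j$ listen to each other with a constant weight $a\in[0,1-w]$, and put all other weight on the tree. The closed-loop matrix lies in the convex hull and is therefore Schur. Thus $1-a^2T_iT_j\neq0$ on $|z|\ge1$ for every such $a$, which is the claim.
\end{IEEEproof}

\begin{example}\label{ex:nine}
Let $\Lambda=\{1,\ii,-\ii\}$, and let nine followers be the sampled double integrator from Example~6 of \cite{GS}:
\[
A_i=\begin{bmatrix}1&1\\0&1\end{bmatrix},\ B_i=\begin{bmatrix}0.5\\1\end{bmatrix},\ C_i=\begin{bmatrix}1&0\end{bmatrix},\ D_i=0.
\]
Its only finite zero is $-1$, so Conditions~1--5 of \cite{GS} hold for each graph in $\mathfrak{B}(9,1,1/5)$. Suppose that Problem~\ref{prb} is solved for this family. By Lemma~\ref{lmm:basic}(i), $T_i$ acts on $4$-periodic sequences by removing the component along $(1,-1,1,-1)$. It therefore maps $(4,4,4,0)$ to $(3,5,3,1)$. Give each cyclic shift of this input to two of the eight leaves. At every time, two leaves have error $5$ and $e_1=0$, so \eqref{eq:hull} holds. This contradicts Lemma~\ref{lmm:basic}(ii). Hence no control law \eqref{eq:law}, of any order, solves the problem.
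\end{example}

\begin{theorem}\label{thm:nec}
Let $p=1$, and let all followers have the same nominal matrices. If one of Conditions~\ref{c:stab}--\ref{c:odd} fails, then there exist $N$ and $w$ such that Problem~\ref{prb} has no solution for $\mathfrak{B}(N,1,w)$.
\end{theorem}

\begin{IEEEproof}
Condition~\ref{c:stab} is necessary by Lemma~\ref{lmm:basic}(i). Suppose that $|\lambda|>1$ for some $\lambda\in\Lambda$, and take $N=3$. For any solution, Lemma~\ref{lmm:basic}(iii) shows that $\mathrm{Re}\sqrt{1-(1-w)^2T_2T_3}$ is positive and harmonic on $|z|>1$. It equals $1$ at infinity and $\sqrt{2w-w^2}$ at $\lambda$. Harnack's inequality gives $\sqrt{2w}\ge(|\lambda|-1)/(|\lambda|+1)$, which fails for small $w$.

Now let Condition~\ref{c:unit} hold, and let \eqref{eq:rank} fail at $\sigma=\lambda_1\cdots\lambda_R$, where $R$ is odd and $\lambda_l=\exp(\ii\vartheta_l)\in\Lambda$. By appending a conjugate pair, assume $R\ge3$. For $x\in\mathbb{R}^R$, define
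\[
f_0(x)=R\sum_l\cos x_l,\qquad f(x)=f_0(x)-\cos\Big(\sum_lx_l\Big).
\]
Since $|1-\exp(\ii\sum_lx_l)|\le\sum_l|1-\exp(\ii x_l)|$, the Cauchy--Schwarz inequality gives $1-\cos\sum_lx_l\le R\sum_l(1-\cos x_l)$. That is, $f\le R^2-1$. As $R$ is odd, adding $\pi$ to every $x_l$ changes the signs of $f$ and $f_0$. Hence $|f|\le R^2-1$.

By periodicity and compactness, there are $N$ and points $a_2,\ldots,a_N$ such that, for every $x$, at least two of the numbers $f_0(x-a_i)$ are at least $R^2-1/2$. By the sign symmetry, at least two are at most $-(R^2-1/2)$. Take $w=1/(2R^2)$, and suppose that a solution exists. By Lemma~\ref{lmm:basic}(i), the input $\mu_i(t)=f(t\vartheta-a_i)$ produces $e_i(t)=f_0(t\vartheta-a_i)$. Since $(1-w)(R^2-1/2)\ge R^2-1$, \eqref{eq:hull} holds. The errors do not tend to zero, contradicting Lemma~\ref{lmm:basic}(ii).
\end{IEEEproof}

\section{Exponential Lower Bound on the Order}

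Until Theorem~\ref{thm:lower}, assume that $p=1$, that $\Lambda$ contains $1$ and $\exp(\pm2\pi\ii\theta)$, and that \eqref{eq:law} solves Problem~\ref{prb} for $\mathfrak{B}(N,H,1/2)$. Put
\[
\eta=2^{1-H},\qquad \hat T_i(\omega)=T_i(\exp(2\pi\ii\omega)).
\]
Let $\varepsilon>0$ be a small absolute constant, fixed in Lemma~\ref{lmm:chain}, and let $L$ balls of radius $\varepsilon$ cover $\mathbb{T}^3$.

The argument has three steps. The path of length $H$ lets the graph exploit an overshoot as small as $\eta$, so only a bounded number of leaves can overshoot on any given triple of harmonics of $\theta$. A leaf that does not overshoot along a chain of $S$ triples must nearly reproduce the last triple. Finally, there are $2^S$ chains, and reproducing that many frequencies needs a large order.

For $k\in\mathbb{Z}^3$, let $\kappa_{i,k}$ be the finite signed measure on $\mathbb{T}^3$ that places mass $h_i(t)$ at $-t\theta k$ for each $t\ge1$. Its total mass is $T_i(1)=1$, and
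\begin{align}\label{eq:fourier}
\int\exp(2\pi\ii y_l)\,\kappa_{i,k}(dy)=\hat T_i(k_l\theta),\quad l=1,2,3.
\end{align}
The steady-state response of $T_i$ to the input $\psi(t\theta k-a)$ is $(\kappa_{i,k}\psi)(t\theta k-a)$.

\begin{definition}
Leaf $i$ \emph{overshoots at} $k$ if there is a continuous $\psi:\mathbb{T}^3\to[0,1]$ such that $(\kappa_{i,k}\psi)(u)\le-\eta$ whenever $\|u\|\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lmm:few}
For each $k\in\mathbb{Z}^3$, fewer than $2L$ leaves overshoot at $k$.
\end{lemma}

\begin{IEEEproof}
Suppose that $2L$ leaves overshoot, with functions $\psi_i$. Assign each center of the covering to two of them, and call $a_i$ the center assigned to leaf $i$. For the other leaves, put $\psi_i=0$ and $a_i=0$. Define
\[
\mu_i(t)=\begin{cases}1-2^{1-i},& i\le H\\[1mm] 1-\frac12\big(\eta+\psi_i(t\theta k-a_i)\big),& i>H.\end{cases}
\]
Since $T_i(1)=1$, we get $e_i=1-2^{1-i}$ for $i\le H$. In particular, $e_1=0$ and $e_H=1-\eta$. For a leaf,
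\[
e_i(t)=1-\tfrac12\big(\eta+(\kappa_{i,k}\psi_i)(t\theta k-a_i)\big).
\]
At each time, two of the chosen leaves have $\|t\theta k-a_i\|\le\varepsilon$, and hence $e_i(t)\ge1$. Thus the convex hull in \eqref{eq:hull} always contains $[0,1]$. On the other hand, $2\mu_i-e_{\pa(i)}$ equals $1$ for $2\le i\le H$, and equals $1-\psi_i(t\theta k-a_i)\in[0,1]$ for $i>H$. So \eqref{eq:hull} holds, contradicting Lemma~\ref{lmm:basic}(ii).
\end{IEEEproof}

Consider the integer matrices
\[
M_1=\begin{bmatrix}3&-4&0\\4&3&0\\0&0&5\end{bmatrix},\qquad
M_2=\begin{bmatrix}5&0&0\\0&3&-4\\0&4&3\end{bmatrix}.
\]
Each is five times a rotation. A \emph{chain of length $S$} is a sequence $k^0,\ldots,k^S$ with $k^0=(0,1,0)^{\mathrm T}$ and $k^{s+1}\in\{M_1k^s,M_2k^s\}$.

\begin{lemma}\label{lmm:chain}
The absolute constant $\varepsilon$ can be chosen so that the following holds. If $25^S\eta\le\varepsilon$ and leaf $i$ overshoots at no member of a chain of length $S$, then
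\[
|\hat T_i(k^S_l\theta)-1|\le1/10,\quad l=1,2,3.
\]
\end{lemma}

\begin{IEEEproof}
All constants implied by $O(\cdot)$ in this proof are absolute. Write $\kappa_s=\kappa_{i,k^s}$.

\emph{Step 1: Almost positive measures.} For every continuous $\psi:\mathbb{T}^3\to[0,1]$, some $u$ with $|u|\le\varepsilon$ satisfies $(\kappa_s\psi)(u)>-\eta$. The probability measures $\nu$ on this ball form a weak-$*$ compact convex set, and $\int\psi\,d(\nu*\kappa_s)$ is bilinear and separately continuous in $(\nu,\psi)$. By the minimax theorem \cite{Sion}, one such measure $\nu_s$ makes this integral at least $-\eta$ for all $\psi$. Thus $\rho_s=\nu_s*\kappa_s$ has total mass one, and its negative part has mass at most $\eta$. For bounded Borel functions, it follows that
\begin{align}\label{eq:mono}
f\le f'\le f+4\ \Longrightarrow\ \int f\,d\rho_s\le\int f'\,d\rho_s+4\eta.
\end{align}

\emph{Step 2: Test functions.} On $\mathbb{R}^3$, define
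\[
\Phi_0(y)=\pi^{-2}\sum_{l}\sin^2(\pi y_l),\qquad \Phi_{s+1}(My)=25\Phi_s(y)
\]
where $M\in\{M_1,M_2\}$ is the matrix used to pass from $k^s$ to $k^{s+1}$. With $\omega=2\pi5^{-s}$ and an orthonormal basis $o_1,o_2,o_3$ depending on $s$,
\[
\Phi_s(y)=2\omega^{-2}\sum_l\big(1-\cos(\omega o_l^{\mathrm T}y)\big).
\]
Since $\sin^2x\ge x^2/2$ for $|x|\le2\pi/5$,
\begin{align}\label{eq:quad}
|y|^2/2\le\Phi_s(y)\le|y|^2\quad\text{for } s\ge1,\ |y|\le2.
\end{align}
Let $\mathcal{H}_s$ be the span of $1$ and the functions $\cos(\omega o_l^{\mathrm T}y)$ and $\sin(\omega o_l^{\mathrm T}y)$. Let $\nu$ be a probability measure on $|u|\le6\varepsilon$. Then $\int\exp(\ii\omega o_l^{\mathrm T}u)\,d\nu=a_l\exp(\ii\omega b_l)$, where $\cos(6\omega\varepsilon)\le a_l\le1$ and $|b_l|\le6\varepsilon$. So $\nu$ acts invertibly on $\mathcal{H}_s$, and
\begin{align}
(\nu^{-1}\Phi_s)(y)&=2\omega^{-2}\sum_l\Big(1-a_l^{-1}\cos\big(\omega(o_l^{\mathrm T}y-b_l)\big)\Big)\nonumber\\
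&=\Phi_s(y)+O(\varepsilon)\quad\text{for }|y|\le2.\label{eq:deconv}
\end{align}
The error is uniform in $s$, because $\omega^{-2}(a_l^{-1}-1)=O(\varepsilon^2)$ and the derivative of $\omega^{-2}\cos(\omega x)$ has modulus at most $|x|$.

Put $\Psi_s=\nu_s^{-1}\Phi_s$. Define a function on $\mathbb{T}^3$ by
\[
f_s(y)=\begin{cases}\Psi_s(y),&\|y\|\le1/3\\ 1/25,&\|y\|>1/3\end{cases}
\]
where $\Psi_s$ is evaluated at the shortest lift. Let $V_s=\int f_s\,d\rho_s$.

The function $\Psi_0$ is $\mathbb{Z}^3$-periodic. By \eqref{eq:fourier} and $\hat T_i(0)=\hat T_i(\theta)=1$,
\[
\int\Psi_0\,d\rho_0=\int\Phi_0\,d\kappa_0=0.
\]
If $\|y\|>1/3$, then $\Phi_0(y)\ge4\|y\|^2/\pi^2>0.045$. For small $\varepsilon$, \eqref{eq:deconv} thus gives $f_0\le\Psi_0\le f_0+4$. By \eqref{eq:mono}, $V_0\le4\eta$.

\emph{Step 3: Propagation along the chain.} Let $k^{s+1}=Mk^s$, and let $\tilde\nu$ be the image of $\nu_s$ under $M$. It is supported in $|u|\le5\varepsilon$. Define $\Gamma=(\tilde\nu*\nu_{s+1})^{-1}\Phi_{s+1}\in\mathcal{H}_{s+1}$. Composition with $M$ maps $\mathcal{H}_{s+1}$ onto $\mathcal{H}_s$ and turns the action of $\tilde\nu$ into that of $\nu_s$. Hence
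\begin{align}\label{eq:ident}
\tilde\nu\Gamma=\Psi_{s+1},\qquad(\nu_{s+1}\Gamma)(Mx)=25\Psi_s(x).
\end{align}
For $y\in\mathbb{T}^3$, let $\gamma(y)$ be the least value of $\Gamma$ on the lifts of $y$ of length at most $2$. By \eqref{eq:quad} and \eqref{eq:deconv},
\begin{align}\label{eq:gamma}
\|y\|^2/2-O(\varepsilon)\le\gamma(y)\le3/4+O(\varepsilon).
\end{align}
If $\|y\|\le0.35$, the least value is taken at the shortest lift. Indeed, all other lifts have length at least $0.65$, and $0.65^2/2>0.35^2$. We claim that, on $\mathbb{T}^3$,
\begin{align}\label{eq:sandwich}
f_{s+1}\le\tilde\nu\gamma,\qquad(\nu_{s+1}\gamma)(Mx)\le25f_s(x).
\end{align}

For $\|y\|\le1/3$, the first relation is an equality by \eqref{eq:ident}. For $\|y\|>1/3$, \eqref{eq:gamma} gives $(\tilde\nu\gamma)(y)\ge1/18-O(\varepsilon)>1/25$. For the second relation, first let $x$ be a lift with $|x|\le1/3$. Then $|Mx+u|\le2$ on the support of $\nu_{s+1}$, so $\gamma(Mx+u)\le\Gamma(Mx+u)$, and \eqref{eq:ident} applies. For $\|x\|>1/3$, the right side is $1$, and \eqref{eq:gamma} applies. This proves \eqref{eq:sandwich}.

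In each relation, the two sides differ by at most $25/9+O(\varepsilon)<4$. Since $\kappa_{s+1}$ is the image of $\kappa_s$ under $M$, the image of $\rho_s$ is $\tilde\nu*\kappa_{s+1}$. Applying \eqref{eq:mono} to $\rho_{s+1}$ and then to $\rho_s$ yields
\begin{align}
V_{s+1}&\le\int\gamma\,d(\tilde\nu*\nu_{s+1}*\kappa_{s+1})+4\eta\nonumber\\
&=\int(\nu_{s+1}\gamma)(Mx)\,\rho_s(dx)+4\eta\le25V_s+8\eta.\nonumber
\end{align}
Thus $V_{s+1}+\eta\le25(V_s+\eta)$, and $V_S\le5\cdot25^S\eta\le5\varepsilon$.

\emph{Step 4: Concentration.} We have $f_S(y)\ge\|y\|^2/19-O(\varepsilon)$ and $|f_S|\le1$ everywhere. The negative part of $\rho_S$ has mass at most $\varepsilon$. Therefore $\int\|y\|^2\,d|\rho_S|=O(\varepsilon)$, and the Cauchy--Schwarz inequality gives
\[
\int\exp(2\pi\ii y_l)\,d\rho_S=1+O(\sqrt\varepsilon).
\]
By \eqref{eq:fourier}, the left side equals $\hat T_i(k^S_l\theta)(1+O(\varepsilon))$. The lemma follows for small $\varepsilon$.
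\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for almost every $\theta\in(0,1)$ and all $N\ge N_0(\theta)$, the following holds. Let $p=1$, and let $\Lambda$ contain $1$ and $\exp(\pm2\pi\ii\theta)$. If \eqref{eq:law} solves Problem~\ref{prb} for $\mathfrak{B}(N,\lfloor N/4\rfloor,1/2)$, then at least $N/2$ followers satisfy
\[
n_i+n_{zi}\ge2^{c_0N}.
\]
\end{theorem}

\begin{IEEEproof}
Let $H=\lfloor N/4\rfloor$ and $S=\lfloor c_1N\rfloor$. Choose the absolute constant $c_1>0$ so that, for large $N$,
\[
25^S\eta\le\varepsilon,\qquad 80L(S+1)+1\le N/4.
\]

\emph{Step 1: There are many frequencies.} We use the argument modulo $5$ that is standard for free groups of rotations (cf.\ \cite{TW}). Let $q_1=(1,3,0)^{\mathrm T}$ and $q_2=(0,1,3)^{\mathrm T}$. Modulo $5$, $M_1$ maps each of $k^0,q_1,q_2$ to $q_1$, and $M_2$ maps them to $3q_2,4q_2,q_2$. So the end of a chain determines the last matrix used and, by invertibility, the whole chain. The $2^S$ chains thus have distinct ends. Let $\mathcal{Z}\subset\mathbb{Z}$ be the set of all entries of these ends. Then $Z=|\mathcal{Z}|\ge2^{S/3}$.

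\emph{Step 2: They are well distributed.} Define
\[
\mathcal{D}_S(\theta)=\sup_{\mathcal{I}}\Big|\,Z^{-1}|\{n\in\mathcal{Z}:n\theta\in\mathcal{I}\}|-|\mathcal{I}|\,\Big|
\]
where $\mathcal{I}$ ranges over the arcs of $\mathbb{R}/\mathbb{Z}$. The Erd\H{o}s--Tur\'an inequality \cite[Ch.~2]{KN} bounds $\mathcal{D}_S(\theta)$ by an absolute constant times
\[
\frac1Z+\sum_{j=1}^Z\frac1j\,\Big|\frac1Z\sum_{n\in\mathcal{Z}}\exp(2\pi\ii jn\theta)\Big|.
\]
Each inner average has $L^2$ norm $Z^{-1/2}$ in $\theta$. Hence $\int_0^1\mathcal{D}_S\,d\theta=O(Z^{-1/2}\log Z)=O(2^{-S/7})$. By Markov's inequality and the Borel--Cantelli lemma, almost every $\theta$ satisfies $\mathcal{D}_S(\theta)\le2^{-S/8}$ for all large $S$. Fix such a $\theta$, and take $N$ large.

\emph{Step 3: Low order misses many of them.} For a leaf $i$, let
\[
\mathcal{O}_i=\{\omega\in\mathbb{R}/\mathbb{Z}:|\hat T_i(\omega)-1|>1/10\}.
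\]
For distinct leaves $i,j$, Lemma~\ref{lmm:basic}(iii) shows that $\mathrm{Re}\,(4-T_iT_j)^{-1/2}$ is positive and harmonic on $|z|\ge1$. Its mean on the unit circle is its value at infinity, which is $1/2$. Outside $\mathcal{O}_i\cup\mathcal{O}_j$, we have $|\hat T_i\hat T_j-1|\le0.21$, so this function is at least $\cos(0.036)/\sqrt{3.21}>5/9$. Thus $|\mathcal{O}_i\cup\mathcal{O}_j|\ge1/10$, and at most one leaf has $|\mathcal{O}_i|<1/20$.

Call a leaf \emph{small} if $|\mathcal{O}_i|\ge1/20$ and $n_i+n_{zi}\le2^{S/8}/80$. The boundary points of $\mathcal{O}_i$ are zeros of a trigonometric polynomial of degree at most $n_i+n_{zi}$, which is nonzero because $\hat T_i(0)=1$. So $\mathcal{O}_i$ is a disjoint union of at most $2(n_i+n_{zi})$ arcs. By Step~2, a small leaf has $n\theta\in\mathcal{O}_i$ for at least $Z/40$ elements $n\in\mathcal{Z}$.

\emph{Step 4: Double counting.} Fix $n\in\mathcal{Z}$ and a chain whose end has $n$ as an entry. By Lemma~\ref{lmm:chain}, every leaf with $n\theta\in\mathcal{O}_i$ overshoots at a member of this chain. By Lemma~\ref{lmm:few}, there are fewer than $2L(S+1)$ such leaves. Summing over $n$ shows that fewer than $80L(S+1)$ leaves are small. There are at least $3N/4$ leaves, so at least $N/2$ of them have $n_i+n_{zi}>2^{S/8}/80$. The theorem follows with $c_0=c_1/9$.
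\end{IEEEproof}

\begin{remark}\label{rmk:slow}
The cost comes from fast switching. Let $p=1$, let $A_0$ have the three simple eigenvalues $1$ and $\exp(\pm2\pi\ii\theta)$, and assume Condition~\ref{c:stab} and \eqref{eq:rank} on $\Lambda$. Choose $K_{1i}$ with $A_i+B_iK_{1i}$ Schur, and let $P_i$ be the transfer function from $u_i-K_{1i}x_i$ to $y_i$. As in Davison's low-gain design \cite{Dav}, apply $-\tau\sum_{\lambda\in\Lambda}\lambda P_i(\lambda)^{-1}/(z-\lambda)$ to $e_{\mathrm{v}i}$. On a fixed graph, the closed-loop eigenvalues near $\lambda$ are $\lambda(1-\tau s)+o(\tau)$, where $s$ ranges over the eigenvalues of $I-[w_{ij}]_{i,j\ge1}$. A spanning tree gives $\mathrm{Re}\,s>0$. So one small $\tau$ serves every graph of $\mathfrak{B}(N,H,w)$, and hence every switching sequence with a long enough dwell time, with $n_{zi}=3$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:nec} and~\ref{thm:lower} use only nominal stability and nominal tracking, and the designer may know all followers and the graph family. They do not cover time-varying or nonlinear controllers, or followers that process their neighbors separately. The constant $c_0$ given by the proof is very small, so Theorem~\ref{thm:lower} is an asymptotic statement.
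\end{remark}

\section{A Design of Exponential Order}

This section adds damped resonators at frequencies in $\Lodd$ to the internal model, so that every $\|T_i\|_1$ is close to one. The number $p$ of outputs is arbitrary. Let $r$ be the rank of the multiplicative group generated by $\Lambda$. The symbols $c\le1$ and $\bar c\ge1$ denote positive constants that depend only on $A_0$ and may change from line to line.

\begin{lemma}\label{lmm:kernel}
Let Condition~\ref{c:unit} hold, and fix $N$, $w$, and an odd $R\ge1$. There exist a set $\Sigma$, closed under conjugation, with $\Lambda\subseteq\Sigma\subseteq\Lodd$, and real numbers $\alpha_\sigma=\alpha_{\bar\sigma}$, with the following properties.
\begin{enumerate}
\item[(i)] $|\Sigma|\le\bar cR^r$ and $\sum_{\lambda\in\Lambda}|1-\alpha_\lambda|\le\bar c/R$.
\item[(ii)] The sequence $h_\tau(t)=\tau(1-\tau)^{t-1}\sum_{\sigma\in\Sigma}\alpha_\sigma\sigma^t$, $t\ge1$, satisfies $\|h_\tau\|_1\to1$ as $\tau\downarrow0$.
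\item[(iii)] For all small $\tau$ and every two-sided sequence of graphs in $\mathfrak{G}(N,w)$, the operator
\[
(\mathcal{T}\zeta)_i(t)=\sum_{s<t}\frac{|h_\tau(t-s)|}{\|h_\tau\|_1}\sum_{j=1}^Nw_{ij}(s)\zeta_j(s)
\]
on bounded sequences satisfies $\|\mathcal{T}^N\|\le1-(cw)^N$ in the norm induced by the supremum norm.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $g=(\lambda)_{\lambda\in\Lambda}$, and let $\mathbb{G}$ be the closure of its entrywise integer powers. This compact group is a finite union of translates of an $r$-dimensional torus, and both $(g^t)_{t\ge1}$ and $(g^{-t})_{t\ge1}$ are equidistributed in it \cite[Ch.~4]{KN}. Integrals below use its Haar probability measure. A Euclidean ball of radius $s$ has measure at most $\bar cs^r$. The ball of radius $s\le1$ about the identity $\mathbf{1}$ has measure at least $cs^r$.

The function $\chi(x)=|\Lambda|^{-1}\sum_\lambda x_\lambda$ is real on $\mathbb{G}$, and $1\mp\chi(x)=|x\mp\mathbf{1}|^2/(2|\Lambda|)$. The upper volume bound therefore gives $\int\exp(-R(1-|\chi|)/2)\le\bar cR^{-r/2}$. This integrand dominates both $|\chi|^R$ and $(R/2)(1-|\chi|)|\chi|^R$. Also, $\chi^R\ge1/2$ when $|x-\mathbf{1}|\le R^{-1/2}$. Hence
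\[
cR^{-r/2}\le\int|\chi|^R\le\bar cR^{-r/2}
\]
and $J=\chi^R/\int|\chi|^R$ satisfies $\int|J|(1-|\chi|)\le\bar c/R$.

Expand $J(g^t)=\sum_{\sigma\in\Sigma}\alpha_\sigma\sigma^t$, where $\Sigma$ is the set of products of $R$ elements of $\Lambda$. The coefficients are real and symmetric under conjugation. We have $\Lambda\subseteq\Sigma$ because $\lambda\bar\lambda=1$, and $|\Sigma|\le\bar cR^r$ by the definition of $r$. Orthogonality of characters gives $\alpha_\lambda=\int J\bar x_\lambda\le1$. As $R$ is odd, $J\chi=|J||\chi|$, so $\sum_\lambda(1-\alpha_\lambda)=|\Lambda|\int|J|(1-|\chi|)$. This proves (i). Statement (ii) follows from equidistribution, since $\|h_\tau\|_1$ is an Abel mean of $|J(g^t)|$.

For (iii), consider a walker at follower $i$ and time $t$. In one step, it jumps to a time $s<t$ with probability $|h_\tau(t-s)|/\|h_\tau\|_1$ and then to node $j$ with probability $w_{ij}(s)$. It stops at the leader. We must show that it stops within $N$ steps with probability at least $(cw)^N$.

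Let $\mathcal{U}=\{x\in\mathbb{G}:|x-\mathbf{1}|<R^{-1/2}/2\}$, and let $u\ge cR^{-r/2}$ be its measure. Call a time $s\le t$ \emph{marked} if $g^{s-t}\in\mathcal{U}$; in particular, $t$ is marked. For marked times $s'<s$, we have $J(g^{s-s'})\ge c/u$. So, for small $\tau$, the jump from $s$ to $s'$ has probability at least
\begin{align}\label{eq:jump}
c\,(\tau/u)\,(1-\tau)^{s-s'}.
\end{align}
Put $n=\lceil u/\tau\rceil$. For small $\tau$, equidistribution gives at least $Nn$ marked times among the $\lceil2N/\tau\rceil$ times preceding $t$.

Scan these marked times in increasing order, keeping a set of \emph{admitted} nodes that initially contains only the leader. As long as some follower is not admitted, the current spanning tree has an edge from an admitted node to a follower that is not. Assign the current time and one such edge to that follower. Admit a follower once it has been assigned $n$ times. After $Nn$ marked times, all followers are admitted.

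Consider the walks that, from each follower, jump to one of its assigned times and then move to the other end of the assigned edge. That node was admitted earlier, so all its own assigned times are earlier too. These walks therefore reach the leader within $N$ steps. Along any of them, the factors $(1-\tau)^{s-s'}$ in \eqref{eq:jump} multiply to at least $(1-\tau)^{\lceil2N/\tau\rceil}\ge\exp(-3N)$. At each step, the remaining factors, including the edge weight, sum over the $n$ choices to at least $nc(\tau/u)w\ge cw$. The total probability is at least $\exp(-3N)(cw)^N$, which proves (iii).
\end{IEEEproof}

\begin{lemma}\label{lmm:synth}
Let Conditions~\ref{c:stab}--\ref{c:odd} hold, and take $\Sigma$ and $h_\tau$ from Lemma~\ref{lmm:kernel}. For all small $\tau$, follower $i$ has a controller \eqref{eq:law} with $n_{zi}\le\bar c(n_i+p|\Sigma|)$ such that $A_{\mathrm{f}i}$ is Schur and
\[
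\|h_i-h_\tau I_p\|_1\le\bar c/R.
\]
Moreover, a subvector of $z_i$ is the state of a $p$-copy internal model of $A_0$ driven by $e_{\mathrm{v}i}$ alone.
\end{lemma}

\begin{IEEEproof}
Choose $K_{1i}$ with $A_i+B_iK_{1i}$ Schur, and let $P$ be the stable transfer matrix from $u_i-K_{1i}x_i$ to $y_i$. By Condition~\ref{c:odd}, the pseudoinverse $P(\sigma)^\dagger$ is a right inverse for each $\sigma\in\Sigma$. The resonator
\[
b_\sigma(z)=\frac{\tau\sigma}{z-(1-\tau)\sigma}
\]
has impulse response $\tau(1-\tau)^{t-1}\sigma^t$. It equals $1$ at $\sigma$ and is $O(\tau)$ at the other points of $\Sigma$. Since $(1-\sigma/z)b_\sigma=\tau\sigma z^{-1}(1-b_\sigma)$, any fixed stable $V$ satisfies
\begin{align}\label{eq:small}
V(\sigma)=0\ \Longrightarrow\ \|Vb_\sigma\|_1=O(\tau).
\end{align}

Let $Q=\sum_{\sigma\in\Sigma}X_\sigma b_\sigma$, with $X_\sigma=\alpha_\sigma P(\sigma)^\dagger$ for $\sigma\notin\Lambda$. Determine the other coefficients from the linear equations $Q(\lambda)=P(\lambda)^\dagger$, $\lambda\in\Lambda$. For small $\tau$, these have a unique solution, and $X_\lambda=P(\lambda)^\dagger+O(\tau)$. By conjugate symmetry, $Q$ is real rational. We have $PQ=I$ on $\Lambda$. By \eqref{eq:small} and Lemma~\ref{lmm:kernel}(i), the impulse response of $PQ$ is within $\bar c/R+O(\tau)$ of $h_\tau I_p$. Fix $\tau$ so small that the last term is at most $1/R$.

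Let $\phi$ be the minimal polynomial of $A_0$, of degree $q$. To handle its multiple roots, construct $Q'$ in the same way, with $\Lambda$ in place of $\Sigma$ and a new parameter $\tau'$. Put
\[
\tilde Q=Q+(I-QP)Q'\sum_{l=0}^{q-1}(I-PQ')^l,\qquad T=P\tilde Q.
\]
Then $I-T=(I-PQ)(I-PQ')^q$. As $\tau'\downarrow0$, the norm $\|PQ'\|_1$ stays bounded, while $\|(I-PQ)PQ'\|_1\to0$ by \eqref{eq:small}. Choose $\tau'$ with $\|T-PQ\|_1\le1/R$.

The matrix $U=z^q(I-T)/\phi$ is stable, and $U(\infty)=I$. Pass $e_{\mathrm{v}i}$ through $(z^q/\phi)I_p$, then $U^{-1}$, then $-\tilde Q$, and add the result to $K_{1i}x_i$. Since $\tilde Q$ is strictly proper, this controller has the form \eqref{eq:law}. With minimal realizations of the three blocks, its order is at most $\bar c(n_i+p|\Sigma|)$. The first block, realized channel by channel, is a $p$-copy internal model.

The loop transfer matrix is $T(I-T)^{-1}$, so $T_i=T$. Let $d_P,d_U,d_{\tilde Q}$ be the characteristic polynomials of $A_i+B_iK_{1i}$ and of minimal realizations of $U$ and $\tilde Q$. That of $U^{-1}$ is $d_U\det U$. The return difference formula gives
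\[
\det(zI-A_{\mathrm{f}i})=\frac{d_P\,\phi^p\,d_U\det U\,d_{\tilde Q}}{\det(I-T)}=z^{pq}d_Pd_Ud_{\tilde Q}.
\]
Hence $A_{\mathrm{f}i}$ is Schur.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let Conditions~\ref{c:stab}--\ref{c:odd} hold. For all $N$ and $w$, Problem~\ref{prb} has a solution for $\mathfrak{G}(N,w)$ with
\[
n_{zi}\le\bar c\,\big(n_i+p\,(\bar c/w)^{rN}\big),\quad i=1,\ldots,N
\]
where $\bar c$ depends only on $A_0$.
\end{theorem}

\begin{IEEEproof}
Let $\beta=(cw)^N$ be the margin in Lemma~\ref{lmm:kernel}(iii). Choose the least odd $R$ for which the error bound in Lemma~\ref{lmm:synth} is at most $\beta/(8N)$. Then $R\le(\bar c/w)^N$, which gives the stated order. Apply both lemmas with one sufficiently small $\tau$ for all followers, so that
\begin{align}\label{eq:excess}
\sum_{t\ge1}\max\Big\{|h_i(t)|-\frac{|h_\tau(t)|}{\|h_\tau\|_1},\,0\Big\}<\frac{\beta}{4N}.
\end{align}
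Let bars denote the local dynamics for nonzero $\delta$. There are $a>1$ and a neighborhood $\Delta$ of zero such that, for $\delta\in\Delta$, each $a\bar A_{\mathrm{f}i}$ is Schur and \eqref{eq:excess} holds with $a^t\bar h_i(t)$ in place of $h_i(t)$.

Fix $\delta\in\Delta$ and a sequence of graphs, extended arbitrarily to negative times. First let $v=0$. Put $\zeta_i(t)=a^t|e_i(t)|$ for $t\ge0$ and $\zeta_i(t)=0$ for $t<0$. Then $\zeta\le\zeta^0+\mathcal{T}'\zeta$ entrywise. Here $\zeta^0$ is bounded and comes from the free responses, and $\mathcal{T}'$ is a positive, strictly causal operator with $\|\mathcal{T}'-\mathcal{T}\|\le\beta/(4N)$. Since $\|\mathcal{T}\|\le1$,
\[
\|(\mathcal{T}')^N\|\le1-\beta+\Big(1+\frac\beta{4N}\Big)^N-1<1.
\]
Thus $\zeta\le\sum_{l\ge0}(\mathcal{T}')^l\zeta^0$ is bounded. The errors, and hence the local states, decay exponentially. This proves property (i).

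For general $v$, consider follower $i$ with $\mu_i=0$. Since $\bar A_{\mathrm{f}i}$ is Schur, a Sylvester equation gives a steady state $\xi_i=\Pi_iv$, with $e_i=Y_iv$. The rows $Z_i$ of $\Pi_i$ that belong to the $p$-copy internal model $(\mathcal{G}_1,\mathcal{G}_2)$ satisfy $Z_iA_0=\mathcal{G}_1Z_i+\mathcal{G}_2Y_i$. Such an equation forces $Y_i=0$ (see Lemma~3 in \cite{GS}, with $N=1$). Therefore the vectors $\xi_i-\Pi_iv$ and the errors $e_i$ obey the switched dynamics with $v=0$, and property (ii) follows.
\end{IEEEproof}

Apart from the common low-gain parameter $\tau$, this design is agent-wise: follower $i$ needs only its own nominal matrices, $A_0$, $N$, and $w$. If all eigenvalues of $A_0$ are roots of unity, then $r=0$, and the order bound does not depend on $N$ or $w$. Thus Theorem~\ref{thm:lower} cannot hold for rational $\theta$.

\begin{corollary}\label{crl:tight}
Let $p=1$, and let all followers have the same fixed nominal matrices.
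\begin{enumerate}
\item[(i)] Problem~\ref{prb} is solvable for $\mathfrak{G}(N,w)$ for all $N$ and $w$ if, and only if, Conditions~\ref{c:stab}--\ref{c:odd} hold.
\item[(ii)] For almost every $\theta$, if $\Lambda=\{1,\exp(\pm2\pi\ii\theta)\}$ and these conditions hold, then the least value of $\max_in_{zi}$ among solutions for $\mathfrak{G}(N,1/2)$ is $2^{\Theta(N)}$. This applies, in particular, to the single integrators $A_i=B_i=C_i=1$, $D_i=0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Since $\mathfrak{B}(N,H,w)\subseteq\mathfrak{G}(N,w)$, (i) follows from Theorems~\ref{thm:nec} and~\ref{thm:upper}, and (ii) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. A single integrator is controllable and satisfies \eqref{eq:rank} at every $\sigma$.
\end{IEEEproof}

\section{Conclusion}

We determined when the time-invariant control law of \cite{GS}, enlarged to any order, regulates identical single-output followers under arbitrary switching for all network sizes and weight bounds. The rank condition must hold at all odd products of exosystem eigenvalues. For a constant plus a sinusoid of almost any frequency, the least order is then exponential in the number of followers. We have not determined the base of this exponential, nor whether an exponential lower bound holds for a sinusoid without a constant term.

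\end{document}
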